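# Near-Optimal Memory Bounds for Training Linear SVMs in a Fixed Number of Passes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how accurately an $l_2$-regularized linear SVM can be trained in $p$ passes over arbitrarily ordered examples, with enough memory for $k$ of them. Let $N$ be the dimension and $\lambda$ the regularization parameter. For the hinge loss, with $k\ge N$ and $\lambda^2Nk\ge1$, we prove that for every fixed $p$ the optimal worst-case error is
$$\frac1{\lambda N}\Big(\frac Nk\Big)^{2-(2/3)^{p-1}}$$
up to polylogarithmic factors. We also give the formula for smaller $\lambda$. The upper bound comes from a polynomial-time algorithm that solves randomly perturbed subproblems on samples. The lower bound applies to all randomized streaming algorithms. It requires $N$ and $1/\lambda$ to be at least polylogarithmic, and it covers every sparsity level from logarithmic to dense. For the squared hinge loss on logarithmically sparse data, under the same size conditions and $k\ge\max\{N,1/\lambda\}$, the optimal error is $(\lambda k)^{-p}$ up to polylogarithmic factors, and ordinary variance reduction attains it.

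**Keywords:** Support Vector Machines, Nonsmooth and Smooth Losses, Streaming Algorithms, Lower Bounds, Large-Scale Learning.

## 1 Introduction

Let $(x_i,y_i)\in\mathbb R^N\times\{-1,1\}$, $1\le i\le m$, be training examples. Assume that $\|x_i\|\le1$ in the Euclidean norm and that each $x_i$ has at most $s\le N$ nonzero entries. For $0<\lambda\le1$, a linear SVM minimizes

$$F(w)=\frac\lambda2\|w\|^2+\frac1m\sum_{i=1}^mf_i(w),\qquad f_i(w)=\max\{0,1-y_i\langle w,x_i\rangle\}^\nu. \tag{1}$$

The case $\nu=1$ is the nonsmooth hinge loss, and $\nu=2$ is the smooth $L_2$-loss.

Tao, Kong, Chu and Wu [17] developed stochastic coordinate methods for both losses. Their motivation was problems so large that only part of the data is available at a time, particularly those with far fewer features than examples. They left the comparison of runtime bounds as future work. When the data do not fit in memory, a central cost is the number of times they must be read [20]. We therefore ask how accurately any method can minimize (1) with a given number of passes and a given memory.

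Oracle lower bounds for finite sums [18] do not answer this question, since one nonzero gradient of $f_i$ essentially reveals the example. Memory–query bounds [14] and matrix–vector bounds [10] also restrict how the objective is accessed. The closest work is by Andoni, Burns, Li, Mahabadi and Woodruff [4], who study one pass. They note that $O(1/(\lambda\epsilon))$ sampled examples give error $\epsilon$, improve this in dimensions one and two, and prove an $\Omega(\epsilon^{-1/2})$ space lower bound for optimization.

With several passes, variance reduction [9,12] helps for smooth losses. For the hinge loss, smoothing followed by variance reduction still uses about $1/(\lambda\epsilon)$ samples when the number of passes is fixed. Leverage score sampling exploits a small dimension, but the analysis in [3] needs losses with curvature bounded above and below. The multi-pass algorithms for linear programming and hard-margin SVMs in [5] use a number of passes that grows with $N$.

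In our model, an algorithm reads the examples $p$ times in one adversarial order, and computes its output from its final memory state. Its *error* is the worst-case value of $\mathbf E F(w)-\min F$. The integer $k$ measures memory in examples. Throughout,

$$\Lambda=2+\ln(Nk/\lambda),\qquad \Gamma=\Lambda^{Cp^2},$$

where $C$ is a sufficiently large absolute constant. Thus $\Gamma$ is polylogarithmic for fixed $p$. A word has $O(p\Lambda)$ bits, and $m$ and each data entry fit in a word. The lower bounds allow unlimited computation and free random bits.

In this paper, we prove upper and lower bounds on the error that match up to polylogarithmic factors for each fixed $p$, under the conditions of Theorems 2.1 and 3.1. For the hinge loss, in the regime described in the abstract, the memory needed for error $\epsilon$ grows as $\epsilon^{-1}$, $\epsilon^{-3/4}$ and $\epsilon^{-9/14}$ for one, two and three passes. The exponent tends to $1/2$. The lower bound counts bits and includes the factor $s$, so no sketch of the data does substantially better than stored examples and one gradient per pass.

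Sections 2 and 3 treat the smooth and the nonsmooth loss. Section 4 constructs the hard training sets for both, and Section 5 concludes. Proofs are in the Appendix.

## 2 Multi-Pass Algorithms for the Smooth Loss

We first set up notation for both algorithms. Write $f=\frac1m\sum_if_i$, and let $w^*$ minimize $F$. Since $F(0)\le1$, the point $w^*$ lies in the cube $\|w\|_\infty\le\sqrt{2/\lambda}$. Let $P(w)=\frac\lambda2\|w\|^2$ on this cube and $P(w)=+\infty$ outside it.

An *anchor* is a family of affine functions $\ell_i\le f_i$. We use the zero anchor $\ell_i=0$, and the anchor at a point $w$, which consists of the tangents at $w$. Put

$$B_i=f_i-\ell_i\ge0,\qquad B=\frac1m\sum_iB_i,\qquad \bar g=\frac1m\sum_i\nabla\ell_i .$$

A single pass computes $\bar g$ and, by reservoir sampling, draws independent uniform examples. We measure progress by

$$\Phi(w)=\langle\nabla f(w),w-w^*\rangle+P(w)-P(w^*).$$

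For the anchor at $w$,

$$\Phi(w)=\big[F(w)-F(w^*)\big]+B(w^*). \tag{2}$$

So $\Phi(w)$ bounds both the error of $w$ and its quality as the next anchor.

Algorithm 1 combines regularized dual averaging (RDA) [19] with the variance reduction of [9,12].

**Algorithm 1.** Anchored RDA

> Initialize $w^0=0$ and the zero anchor, and choose $t_0\ge0$.
>
> **for** $j=1,\dots,p$
> 1. In one pass, compute $\bar g$ and draw examples $i_1,\dots,i_k$.
> 2. For $t=1,\dots,k$, let $w_t$ minimize $\sum_{\tau<t}\langle g_\tau,w\rangle+t\big(P(w)+\langle\bar g,w\rangle\big)+\frac{\lambda t_0}2\|w-w^{j-1}\|^2$, and set $g_t=\nabla B_{i_t}(w_t)$.
> 3. Choose $w^j$ uniformly from $w_1,\dots,w_k$, and move the anchor to $w^j$.

**Theorem 2.1.** *Let $\nu=2$ and $\lambda k\ge1$.*

*i) Algorithm 1 with $t_0=8/\lambda$ uses $O(sk+N)$ words and has error at most $\big(O(\Lambda)/(\lambda k)\big)^p$.*

*ii) If $N\ge\Gamma$, $1/\lambda\ge\Gamma$ and $s\ge5\Lambda$, every $p$-pass algorithm with at most $\Lambda^4k$ bits has error at least $(\lambda k)^{-p}/\Gamma$.*

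Part i) follows by standard arguments, and the new statement is ii). For $s=O(\Lambda)$ and $N\le k$, it shows that variance reduction is optimal up to polylogarithmic factors, even in polylogarithmic dimension. For denser data, the two memory bounds differ by a factor of about $s$.

## 3 Multi-Pass Algorithms for the Nonsmooth Loss

For the hinge loss, the optimal error depends on the dimension. We work in the following range.

**Assumption 3.1.** *$k\ge N$ and $\lambda k^2\ge N$.*

Define

$$E_\infty=\frac N{\lambda k^2},\qquad E_0=\min\Big\{1,\frac1{\lambda\sqrt{Nk}}\Big\},\qquad E_j=E_\infty\Big(\frac{E_0}{E_\infty}\Big)^{(2/3)^j}. \tag{3}$$

Assumption 3.1 says that $E_\infty\le E_0$. If $E_0<1$, then $E_1=1/(\lambda k)$.

In the algorithm and its analysis, we replace the hinge by its Huber smoothing of width $E_\infty$. This changes $F$ by at most $E_\infty$. The smoothed loss is nonnegative, lies below the hinge, and has slopes in $[-1,0]$. Its smoothness constant does not enter the error bound.

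Given an anchor, a multiset $S$ of examples, a vector $\xi\in\mathbb R^N$ and $\beta\in(0,1]$, put $\sigma=8\sqrt\Lambda/\beta$ and

$$\hat w(S,\xi)=\arg\min_w\Big\{P(w)+\langle\bar g,w\rangle+\frac{1+\beta}k\Big(\sum_{i\in S}B_i(w)-\sigma\langle\xi,w\rangle\Big)\Big\}. \tag{4}$$

This is a smoothed SVM on the sample with an added linear term. It can be solved in memory by the proximal gradient method or by a stochastic dual coordinate method [16].

**Algorithm 2.** Perturbed Anchored Sampling

> Initialize the zero anchor.
>
> **for** $j=1,\dots,p$
> 1. If $j=1$ and $E_0<1$, obtain $w^1$ from one pass of Algorithm 1 with $t_0=0$, and go to step 4.
> 2. In one pass, compute $\bar g$ and draw a multiset $S$ of uniform examples, with $|S|$ Poisson of mean $k$.
> 3. Draw $\xi\sim\mathcal N(0,I_N)$ and set $w^j=\hat w(S,\xi)$, using $\beta=(E_\infty/E_{j-1})^{1/3}$.
> 4. Move the anchor to $w^j$.

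The random linear term is the objective perturbation of private learning [8,11]. Privacy needs a two-sided comparison of distributions, which depends on the curvature of the loss. We need only one side, and that side holds regardless of curvature. Related stability ideas give small-loss regret bounds [1] and square-root dimension bounds for chasing convex bodies [7].

**Lemma 3.1.** *Let $\hat x_i$ be a unit vector parallel to $x_i$, and let $S+i$ be $S$ with one more copy of $i$. For every measurable $V\ge0$,*

$$\mathbf E_\xi\Big[V(\hat w(S,\xi))\,\mathbf 1\{|\langle\xi,\hat x_i\rangle|\le2\sqrt\Lambda\}\Big]\le(1+\beta)\,\mathbf E_\xi V(\hat w(S+i,\xi)).$$

The weight $1+\beta$ in (4) cancels the factor in this lemma. The result is a bound on $\Phi$, so by (2) the output can serve as the next anchor without an extra pass.

**Lemma 3.2.** *For the zero anchor or the anchor at any point of the cube, and any $\beta\in(0,1]$,*

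$$\mathbf E_{S,\xi}\,\Phi(\hat w(S,\xi))\le\beta B(w^*)+129\Lambda E_\infty/\beta^2 .$$

We can now state the main result.

**Theorem 3.1.** *Let $\nu=1$ and let Assumption 3.1 hold.*

*i) Algorithm 2 makes $p$ passes, runs in polynomial time, uses $O(s(k+\Lambda))$ words, and has error $O(p\Lambda E_p)$.*

*ii) If $N\ge\Gamma$, $1/\lambda\ge\Gamma$ and $s\ge5\Lambda$, every $p$-pass algorithm with at most $\Lambda^3sk$ bits has error at least $E_p/\Gamma$.*

Under the conditions of ii), Algorithm 2 fits in $\Lambda^3sk$ bits, so both parts concern the same memory. When $\lambda^2Nk\ge1$, the theorem gives the following values, up to polylogarithmic factors. Here $\kappa=1/(\lambda\epsilon)\ge N$.

**Table 1.** Optimal trade-offs for the hinge loss

| Passes | Error with memory $sk$ | Memory for error $\epsilon$ |
|---|---|---|
| 1 | $1/(\lambda k)$ | $s\kappa$ |
| 2 | $N^{1/3}/(\lambda k^{4/3})$ | $sN^{1/4}\kappa^{3/4}$ |
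| 3 | $N^{5/9}/(\lambda k^{14/9})$ | $sN^{5/14}\kappa^{9/14}$ |
| fixed $p$ | $(N/k)^{2-(2/3)^{p-1}}/(\lambda N)$ | $sN(\kappa/N)^{1/(2-(2/3)^{p-1})}$ |

After $O(\log\Lambda)$ passes we have $E_p=O(E_\infty)$, which corresponds to about $\sqrt{N\kappa}$ stored examples. A doubly exponential dependence on the number of passes is also known for streaming bandits [2].

## 4 Hard Training Sets

Both lower bounds encode a pointer-chasing problem, in the tradition of [15], in the minimizer of (1). We spread the hidden information over many examples by a Fourier transform. This idea comes from the subspace sketch lower bound of Li, Wang and Woodruff [13].

**A Chain of Random Tables.** Divide $n$ coordinates into *blocks* of size $h$, and divide the blocks into *groups* of $q$ blocks. Put $K=2^h$. A vector $u\in\{\pm1\}^n$ gives each block $\alpha$ a key $o_\alpha(u)=(1+u_\alpha)/2\in\{0,1\}^h$.

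A random table $Y$ assigns an independent vector $Y[\alpha,z]\in\mathbb R^n$ to each block $\alpha$ and key $z$. This vector has independent standard Gaussian entries on the $qh$ coordinates of the group of $\alpha$, and is zero elsewhere. Define

$$Z(Y,u)=q^{-1/2}\sum_\alpha Y[\alpha,o_\alpha(u)].$$

For fixed $u$, this is a standard Gaussian vector. Take independent tables $Y_1,\dots,Y_p$ and an independent uniform $u^0$, and set

$$Z^j=Z(Y_j,u^{j-1}),\qquad u^j=\operatorname{sign}Z^j .$$

**Lemma 4.1.** *Let $0<\delta\le(2000h)^{-4p}$ and $n,K\ge1/\delta$. Suppose that a deterministic algorithm reads the parts $Y_p,\dots,Y_1,u^0$ in this order $p$ times, keeping $M\le\delta nqK$ bits after each part. Then its output is within Hamming distance $n/4$ of $u^p$ with probability at most $e^{-\delta n}/10$.*

The exponentially small probability is needed. Some entries of $Z^j$ are too small to determine a sign in a convex problem. We will supply those signs as a hint, which the algorithm in Lemma 4.1 has to guess.

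**Parameters.** Assume the conditions of Theorem 2.1 ii) or Theorem 3.1 ii). Put $\delta=\Lambda^{-8p}$ and $\rho=\Lambda^{-Ap}$, where $A$ is a large absolute constant and $C$ is much larger than $A$. Since $e^\Lambda\ge N\ge\Gamma$, we have $\Lambda\ge\max\{4000,p\}$. We write $X\lesssim X'$ if $X\le\Lambda^{O(1)}X'$, with an exponent independent of $A$ and $C$. Any fixed positive power of $\rho$ therefore absorbs these factors.

*For $\nu=1$*, let $K$ be the least power of two that is at least $k/(N\rho)$. Let $q=\max\{1,\lfloor s/(8ph)\rfloor\}$, and let $n$ be the largest multiple of $qh$ not exceeding $N/(4p)$. Set $Q_0=E_0/E_\infty$, and let $Q_j$ be the largest power of two not exceeding $Q_{j-1}^{2/3}$. For $0\le j\le p$, put

$$\omega_j=\frac{\rho^{j+1}}{nK},\qquad r_j=\frac{\rho^3\omega_j\sqrt{Q_j}}\lambda,\qquad a_j=\rho r_j .$$

*For $\nu=2$*, let $K$ be the least power of two that is at least $k$. Let $q=1$, and let $n$ be the least multiple of $h$ that is at least $1/\rho$. Let every $Q_j$ be the least power of two that is at least $\lambda k/\rho^2$. Put $r_0=\rho^4/\sqrt{n\lambda}$ and, for $j\ge1$,

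$$\omega_j=\lambda/Q_j,\qquad r_j=\rho^4r_{j-1}/\sqrt{Q_j},\qquad a_j=\rho r_{j-1}.$$

In both cases $h\le2\Lambda$ and $n,K\ge1/\delta$, so Lemma 4.1 applies. Define $\mu_j=\lambda r_j/\rho$ for $0\le j\le p$. Substitution gives, for $1\le j\le p$,

$$\mu_j=\rho^2\omega_ja_j^{\nu-1}\sqrt{Q_j},\qquad \omega_ja_j^\nu Q_j\le\lambda r_{j-1}^2,\qquad \rho r_j\le a_j\le\rho r_{j-1}, \tag{5}$$

$$1\le Q_j\le K,\qquad nK\omega_j\le4\rho,\qquad n\lambda r_0^2\le\rho^8,\qquad n\lambda r_0^{2-\nu}\le\rho^{4\nu}. \tag{6}$$

**The Examples.** The variables are layers $w^{(0)},\dots,w^{(p)}\in\mathbb R^n$ and scalars $v_0,\dots,v_p$, at most $N$ in total. An example with weight $\omega$ and affine *residual* $R$ contributes $\omega\max\{0,R\}^\nu$ to the objective. It is *active* if $R>0$. There are three kinds.

1. *Table examples*, for $1\le j\le p$. Split each key as $z=(z',z'')$, where $z''$ has $\log_2Q_j$ bits, and let
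$$\hat Y_j[\alpha,z]=Q_j^{-1/2}\sum_{\zeta}(-1)^{\langle z'',\zeta\rangle}Y_j[\alpha,(z',\zeta)].$$
This transform is orthogonal, so $\hat Y_j$ is distributed as $Y_j$. Put $\theta_0=1$ and $\theta_t=2^\nu t^{\nu-1}(-1)^t$ for $t\ge1$. Write $(o',o'')=(1+w^{(j-1)}_\alpha/r_{j-1})/2$, and let $H(z',o')$ be the Hamming distance, extended affinely in $o'$. For each $\alpha$, each $z$ and $0\le t\le h$, include an example of weight $\omega_j$ with residual
$$a_j\Big(\langle z'',o''\rangle-(h+1)H(z',o')-t+\tfrac12\Big)-\frac{\rho^2\theta_t}{\sqrt q}\big\langle\hat Y_j[\alpha,z],w^{(j)}\big\rangle. \tag{7}$$

2. *Walls*, for $0\le j\le p$, each of weight $\lambda r_j^{2-\nu}/\rho^{2\nu}$. Every coordinate $l$ has two outer walls, with residuals $(\pm w^{(j)}_l-r_j)/2$. Every coordinate of layer $0$ also has an inner wall, with residual $(r_0-u^0_lw^{(0)}_l)/2$. A *hint* is a set of at most $10pn\sqrt\rho$ coordinates $(j,l)$ with $j\ge1$, each with a sign $\varsigma$. Each such coordinate receives an inner wall with residual $(r_j-\varsigma w^{(j)}_l)/2$.

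3. *Bias examples*, for $0\le j\le p$. Let $c_j=4(1+r_j)$ and $\bar\omega=1/(10p)$. For $\nu=1$, use residuals $1-v_j/c_j$ and $1+v_j/c_j$, with weights $2\bar\omega$ and $\bar\omega$. For $\nu=2$, use residuals $1-v_j/(2c_j)$ and $1+v_j/(2c_j)$, with weights $3\bar\omega+2\lambda c_j^2$ and $\bar\omega$.

Finally, in the walls of layer $j$ and the examples of table $j+1$, replace the constant term $R(0)$ by

$$1+(R(0)-1)\,v_j/c_j .$$

This changes nothing at $v_j=c_j$. Since $|R(0)|\le r_j$, the coefficient of $v_j$ is at most $1/4$ in absolute value.

Every residual now has the form $1-\langle w,x\rangle$ required by (1), and $x$ has at most $qh+h+1\le s$ nonzero entries. By (6), the total weight is below $1$. We give the remaining weight to the example $x=0$.

**Lemma 4.2.** *With probability at least $1/2$, all the examples have norm at most $1$, and there is a hint for which the minimizer of the weighted objective satisfies $|w^{(p)}_l-r_pu^p_l|\le r_p/2$ for every $l$.*

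## 5 Conclusion

For every fixed number of passes, we have determined the optimal error for the hinge loss up to polylogarithmic factors, under the size conditions of Theorem 3.1. For the $L_2$-loss we have done the same on logarithmically sparse data.

Several questions remain open. These include the dependence on $s$ for the $L_2$-loss and the range $k<N$. The factor $\Gamma$ also makes our lower bounds weak when $p$ is large. Finally, they concern passes over examples in adversarial order, and do not cover random access or passes over features.

## Appendix

**Proof of Theorem 2.1 i)**

Consider pass $j$. Let $\psi_t$ be the function minimized in step 2, and put $\tilde P=P+\langle\bar g,\cdot\rangle$. Since $\psi_t$ is $\lambda(t+t_0)$-strongly convex, every $w$ satisfies

$$\psi_t(w)+\langle g_t,w\rangle\ge\psi_t(w_t)+\langle g_t,w_t\rangle-\frac{\|g_t\|^2}{2\lambda(t+t_0)} .$$

Take $w=w_{t+1}$ for $t<k$ and $w=w^*$ for $t=k$. Add the inequalities, using $\psi_{t+1}=\psi_t+\langle g_t,\cdot\rangle+\tilde P$ and $\psi_1\ge\tilde P$. This bounds $\sum_t[\langle g_t,w_t-w^*\rangle+\tilde P(w_t)-\tilde P(w^*)]$, whose $t$-th term has conditional mean $\Phi(w_t)$. We obtain

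$$\sum_{t=1}^k\mathbf E\Phi(w_t)\le\frac{\lambda t_0}2\|w^*-w^{j-1}\|^2+\sum_{t=1}^k\frac{\mathbf E\|g_t\|^2}{2\lambda(t+t_0)} . \tag{8}$$

For $\nu=2$, each $B_i$ is convex, nonnegative and $2$-smooth. Hence $\|\nabla B_i(w^*)\|^2\le4B_i(w^*)$ and

$$\|\nabla B_i(w)-\nabla B_i(w^*)\|^2\le4\big[f_i(w^*)-f_i(w)-\langle\nabla f_i(w),w^*-w\rangle\big].$$

By (2), $\mathbf E\|g_t\|^2\le8\,\mathbf E\Phi(w_t)+8B(w^*)$.

Suppose that $\Delta$ bounds both $B(w^*)$ and $F(w^{j-1})-F(w^*)$. Then $\|w^*-w^{j-1}\|^2\le2\Delta/\lambda$. With $t_0=8/\lambda$, inequality (8) gives

$$\mathbf E\Phi(w^j)\le\frac{(24+8\ln k)\Delta}{\lambda k}\le\frac{12\Lambda\Delta}{\lambda k}.$$

We may take $\Delta=1$ in the first pass and $\Delta=\Phi(w^{j-1})$ afterwards. Iterating proves the bound. Rounding is treated at the end of the proof of Theorem 3.1 i). ∎

**Proof of Lemma 3.1**

Fix the component $\xi_\perp$ of $\xi$ orthogonal to $\hat x_i$, and put $w(\tau)=\hat w(S,\xi_\perp+\tau\hat x_i)$. The minimizer of a strongly convex function minus a linear term is a monotone Lipschitz function of that term. So $\langle\hat x_i,w(\tau)\rangle$ is nondecreasing and Lipschitz in $\tau$.

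The function $B_i$ is a smooth convex function of $\langle\hat x_i,w\rangle$. Thus $\nabla B_i(w(\tau))=b(\tau)\hat x_i$, where $b$ is nondecreasing and Lipschitz, and $|b|\le1$. The optimality conditions for (4) show that

$$w(\tau)=\hat w\big(S+i,\ \xi_\perp+(\tau+b(\tau)/\sigma)\hat x_i\big).$$

The map $\tau\mapsto\tau+b(\tau)/\sigma$ is a Lipschitz bijection of $\mathbb R$, with derivative at least $1$ almost everywhere. Let $\phi$ be the standard Gaussian density. A change of variables gives

$$\int V\big(\hat w(S+i,\xi_\perp+\tau\hat x_i)\big)\phi(\tau)\,d\tau\ge\int V(w(\tau))\,\phi\big(\tau+b(\tau)/\sigma\big)\,d\tau .$$

For $|\tau|\le2\sqrt\Lambda$,

$$\phi(\tau+b/\sigma)\ge e^{-\beta/4-\beta^2/128}\phi(\tau)\ge\phi(\tau)/(1+\beta).$$

Integrating over $\xi_\perp$ completes the proof. ∎

**Proof of Lemma 3.2**

Write $\hat w=\hat w(S,\xi)$ and $d=\hat w-w^*$. Optimality in (4) and strong convexity of $P$ give

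$$P(\hat w)-P(w^*)+\langle\bar g,d\rangle+\frac{1+\beta}k\sum_{i\in S}\langle\nabla B_i(\hat w),d\rangle\le\frac{(1+\beta)\sigma}k\langle\xi,d\rangle-\frac\lambda2\|d\|^2\le\frac{2\sigma^2\|\xi\|^2}{\lambda k^2}. \tag{9}$$

Define $V_i(w)=\langle\nabla B_i(w),w-w^*\rangle+B_i(w^*)$. Convexity gives $V_i(w)\ge B_i(w)\ge0$. On the cube, $V_i\le7\sqrt{N/\lambda}$. The event excluded in Lemma 3.1 has probability at most $2e^{-2\Lambda}$, so it contributes at most $E_\infty$ to $\mathbf EV_i(\hat w)$.

The multiplicities in $S$ are independent Poisson variables of mean $k/m$. Together with Lemma 3.1, this gives

$$\frac{1+\beta}k\,\mathbf E\sum_{i\in S}V_i(\hat w)=\frac{1+\beta}m\sum_{i=1}^m\mathbf EV_i(\hat w(S+i,\xi))\ge\mathbf E\langle\nabla B(\hat w),d\rangle+B(w^*)-E_\infty .$$

Also, $\mathbf E\sum_{i\in S}B_i(w^*)=kB(w^*)$ and $\bar g+\nabla B=\nabla f$. So the left side of (9) has expectation at least $\mathbf E\Phi(\hat w)-\beta B(w^*)-E_\infty$. The right side has expectation $128\Lambda E_\infty/\beta^2$. ∎

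**Proof of Theorem 3.1 i)**

The value of $\beta$ in pass $j$ satisfies $\beta E_{j-1}=E_\infty/\beta^2=E_j$.

If $E_0<1$, inequality (8) with $t_0=0$ and $\|g_t\|\le1$ gives $\mathbf E\Phi(w^1)\le\Lambda/(\lambda k)=\Lambda E_1$. If $E_0=1$, the zero anchor has $B(w^*)\le F(0)\le E_0$, and Lemma 3.2 gives $\mathbf E\Phi(w^1)\le130\Lambda E_1$. For $j\ge2$, Lemma 3.2 and (2) give

$$\frac{\mathbf E\Phi(w^j)}{E_j}\le\frac{\mathbf E\Phi(w^{j-1})}{E_{j-1}}+129\Lambda .$$

Thus $\mathbf E\Phi(w^p)\le130p\Lambda E_p$. Removing the smoothing adds at most $E_\infty\le E_p$.

It remains to account for finite memory. On the cube, $\Phi$ and its Lipschitz constant are at most $e^{O(\Lambda)}$. We may therefore abandon a pass and set $w^j=0$ if $|S|$ exceeds a large multiple of $k+\Lambda$, or if $\|\xi\|_\infty$ exceeds a large multiple of $\Lambda$. The effect on $\mathbf E\Phi$ is negligible.

Otherwise, (4) has polynomial condition number, and its solution is Lipschitz in the linear term. The proximal gradient method computes it to any inverse polynomial distance in polynomial time, with $O(|S|+N)$ additional words. Lemma 3.2 holds for the anchor at any point of the cube, so rounding adds only a negligible term in each pass.

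Likewise, the deterministic inequality behind (8) holds for any vectors $g_t$, including those computed at rounded iterates. Words of $O(p\Lambda)$ bits make the resulting additive errors negligible in both theorems. ∎

**Proof of Lemma 4.1**

We use the following inequality [6, Theorem 6.7]. Let $X$ be a function of independent variables, and let $X_\alpha$ be its infimum over the $\alpha$-th variable. If $\sum_\alpha(X-X_\alpha)^2\le c$ always, then $\Pr(X>\mathbf EX+x)\le e^{-x^2/(2c)}$ for $x>0$.

Set $\delta_p=1/8$ and $\delta_{j-1}=\delta_j/(192h)$, so that $\delta\le\delta_0^4$. Let $\mathcal H_j$ consist of $u^0,\dots,u^{j-1}$ and the memory states after every part in the first $j$ passes.

*Claim.* If a set $\mathcal C\subseteq\{\pm1\}^n$ is determined by $\mathcal H_j$ and $|\mathcal C|\le2^ne^{-\delta_jn}$, then
$$\Pr(u^j\in\mathcal C)\le(4j+1)e^{-\delta_0^2n}.$$

A Hamming ball of radius $n/4$ has at most $2^ne^{-n/8}$ points. Since $n\ge\delta_0^{-4}$, the claim for $j=p$ implies the lemma. The claim is immediate for $j=0$. Assume it for $j-1$, and put $\gamma=\delta_j/6$.

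*Step 1: conditioning.* Write $\mathcal H_j=(W,U)$. Here $W$ consists of $\mathcal H_{j-1}$ and the states in pass $j$ up to the end of $Y_j$. The variable $U$ consists of $u^{j-1}$ and the remaining states of that pass.

Fixing $\mathcal H_{j-1}$, or fixing $W$, imposes a separate condition on each part of the input. The parts therefore remain independent. Given $W$, the variable $U$ is a function of $Y_{j-1},\dots,Y_1,u^0$, so it is independent of $Y_j$. Moreover, $u^{j-1}$ has the same law given $W$ as given $\mathcal H_{j-1}$.

Call $u$ *heavy* if this law gives it probability above $2^{-n}e^{\delta_{j-1}n}$. There are at most $2^ne^{-\delta_{j-1}n}$ heavy points. By induction, $u^{j-1}$ is heavy with probability at most $(4j-3)e^{-\delta_0^2n}$. The chi-squared tail bound gives

$$\Pr\big(\|Z^j\|^2>(1+\gamma)n\big)\le e^{-\gamma^2n/8}\le e^{-\delta_0^2n}.$$

Fix a value $\eta$ of $W$ and a table $Y$. Draw $U$ from its law given $W=\eta$, and let $u$ be its first component. Call the draw a *hit* if

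$$u\text{ is not heavy},\qquad\|Z(Y,u)\|^2\le(1+\gamma)n,\qquad\operatorname{sign}Z(Y,u)\in\mathcal C(\eta,U).$$

Let $G_\eta(Y)$ be the probability of a hit. By conditional independence, it suffices to prove that $\mathbf EG_W(Y_j)\le3e^{-\delta_0^2n}$.

*Step 2: a moment bound.* Put $T=\lceil\gamma qK/8\rceil$. For fixed $\eta$ and an unconditioned random table $Y$, we show that

$$\mathbf E\,G_\eta(Y)^T\le\big(3e^{-2\delta_0^2n}\big)^T. \tag{10}$$

The left side is the probability that $T$ independent draws all hit. Condition on fewer than $T$ earlier draws and on their vectors $Z$. We bound the probability that the next draw hits.

Let $b=n/h$, and let $I(u)\in\{0,1\}^{bK}$ indicate the table rows selected by $u$. Let $I_c(u)$ be its restriction to group $c$. Let $L_c$ be the span of the vectors $I_c$ from the earlier draws, and put

$$\pi_c=\|\operatorname{Proj}_{L_c}I_c(u)\|^2/q .$$

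Given the new draw as well, the coordinates of $Z(Y,u)$ are independent Gaussians, with some means and with variance $1-\pi_c$ in group $c$.

Let $L=\bigoplus_cL_c$ and $X=\|\operatorname{Proj}_LI(u)\|$. Then $X^2/b$ is the average of the $\pi_c$. For uniform $u$, the mean of $I(u)$ has squared norm $b/K$, and its covariance has operator norm at most $1/K$. Hence

$$\mathbf EX^2\le\frac{b+\dim L}K\le\frac{\gamma b}4 .$$

Write $X=\langle\vartheta,I(u)\rangle$ with $\vartheta\in L$ and $\|\vartheta\|\le1$. Changing the key of block $\alpha$ lowers $X$ by at most $\sqrt2\|\vartheta_\alpha\|$. The cited inequality, with $c=2$, gives

$$\Pr(X^2>\gamma b)\le e^{-\gamma b/16}=e^{-2\delta_{j-1}n}$$

for uniform $u$. So the actual draw is non-heavy and has $X^2>\gamma b$ with probability at most $e^{-\delta_{j-1}n}$.

Now fix a draw with $X^2\le\gamma b$. Keep the $n'\ge(1-2\gamma)n$ coordinates in groups with $\pi_c\le1/2$. Let $Z'$ be the restriction of $Z(Y,u)$ to them, and let $\xi$ be $Z'$ standardized coordinatewise. Then

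$$\Pr\big(\|\xi\|^2<(1-3\gamma)n\big)\le e^{-\gamma^2n/4}.$$

A hit places $Z'$ in a union of at most $|\mathcal C|$ orthants. This union has standard Gaussian measure at most $|\mathcal C|2^{-n'}\le e^{-4\gamma n}$. At points where $\|Z'\|^2\le(1+\gamma)n$ and $\|\xi\|^2\ge(1-3\gamma)n$, the ratio of the density of $Z'$ to the standard Gaussian density is

$$e^{(\|Z'\|^2-\|\xi\|^2)/2}\prod_{c:\ \pi_c\le1/2}(1-\pi_c)^{-qh/2}\le e^{2\gamma n}e^{\gamma n}.$$

The next draw therefore hits with probability at most

$$e^{-\delta_{j-1}n}+e^{-\gamma^2n/4}+e^{-\gamma n}\le3e^{-2\delta_0^2n},$$

which proves (10).

*Step 3: counting states.* The logarithm of the number of values of $W$ is at most

$$p(p+1)M+pn\le p(p+2)\,\delta nqK\le\delta_0^2nT .$$

By (10),

$$\mathbf EG_W(Y_j)\le\Big(\sum_\eta\mathbf EG_\eta(Y_j)^T\Big)^{1/T}\le3e^{-\delta_0^2n}.$$

This completes the induction. ∎

**Proof of Lemma 4.2**

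Consider the box

$$|w^{(j)}_l-r_ju^j_l|\le\chi r_j,\qquad|v_j-c_j|\le\chi r_j\qquad(0\le j\le p,\ 1\le l\le n).$$

We take $\chi=\rho^2$ for $\nu=2$, and $\chi>0$ as small as needed for $\nu=1$. We show that from every point of every face, moving inward along the corresponding coordinate decreases the objective. The minimizer over the box is then interior, so by convexity it is the global minimizer.

*Step 1: a good event.* Call the example $(\alpha,z,t)$ of table $j$ *selected* if $z'=o'$ and $t\le\langle z'',o''\rangle$, where $(o',o'')=o_\alpha(u^{j-1})$. Each block has at most $(h+1)Q_j$ selected examples. With probability at least $1/2$, the following statements all hold.

(a) Every entry of every $\hat Y_j$ and $Z^j$ has absolute value $\lesssim1$.

(b) $|\langle\hat Y_j[\alpha,z],u^j\rangle|\lesssim\sqrt q$ for all $j,\alpha,z$.

(c) Fix $j$, $\alpha$, $l$, and one variable that is either $v_{j-1}$ or an entry of $w^{(j-1)}_\alpha$. For each selected example of block $\alpha$, multiply the coefficient of that variable by $\theta_t\hat Y_j[\alpha,z]_l$. The sum of these products has absolute value $\lesssim\sqrt{Q_j}$.

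(d) At most $10pn\sqrt\rho$ coordinates $(j,l)$ have $|Z^j_l|\le\sqrt\rho$.

Statement (d) fails with probability at most $1/10$, by Markov's inequality. For the others, condition on $u^{j-1}$, which is independent of $Y_j$. In (b), the $qh$ nonzero summands are independent, and each has the absolute value of a standard Gaussian. Their means are at most $q^{-1/2}$ in absolute value, because this bounds the correlation of $\hat Y_j[\alpha,z]_l$ with $Z^j_l$. In (c), the coefficients are bounded by $1$ and do not depend on $Y_j$, so the sum is a centered Gaussian of variance $\lesssim Q_j$. Subgaussian tail bounds and a union bound over $e^{O(\Lambda)}$ events give (a)–(c).

Take as the hint the coordinates in (d), with their signs $u^j_l$. By (a) and (5), the part of a table example outside its bias coordinate has norm $\lesssim\rho$. Thus all examples have norm at most $1$.

*Step 2: derivatives in the box.* By (a), (b) and (5), each residual of table $j$ differs by $\lesssim\rho a_j$ from the first term of (7) evaluated at the center of the box. That value is $a_j$ times a half-integer. So throughout the box, the active table examples are exactly the selected ones.

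Put $Z^0=0$. We claim that, omitting the walls, the partial derivative in $w^{(j)}_l$ is

$$-\mu_jZ^j_l+\text{a term of absolute value}\lesssim\rho\mu_j . \tag{11}$$

The regularizer contributes at most $2\lambda r_j=2\rho\mu_j$. By (5), table $j+1$, if present, contributes $\lesssim\omega_{j+1}Q_{j+1}a_{j+1}^\nu/r_j\le\rho\mu_j$.

For table $j\ge1$, the numbers $\theta_t$ have generating function $((1-x)/(1+x))^\nu$. It follows that

$$\sum_{t=0}^{J}\theta_t\,\nu\,(J-t+\tfrac12)^{\nu-1}=(-1)^J\qquad(J\ge0).$$

Replace the residuals by their half-integer approximations and invert the transform defining $\hat Y_j$. The gradient of table $j$ in $w^{(j)}$ becomes

$$-\frac{\rho^2\omega_ja_j^{\nu-1}}{\sqrt q}\sum_\alpha\sum_{z''}(-1)^{\langle z'',o''\rangle}\hat Y_j[\alpha,(o',z'')]=-\mu_jZ^j .$$

For $\nu=1$ this is exact. For $\nu=2$, where $q=1$, there are two corrections. The last term of (7) contributes $\lesssim\omega_jQ_j\rho^4r_j\le\rho\mu_j$ to each coordinate. The key variables and $v_{j-1}$ differ from their central values by at most $\chi r_{j-1}=\rho a_j$. By (c), they contribute $\lesssim\rho^2\omega_j\cdot\rho a_j\sqrt{Q_j}=\rho\mu_j$. This proves (11).

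*Step 3: faces of the layers.* On the face $u^j_lw^{(j)}_l=(1+\chi)r_j$, one outer wall has residual at least $\chi r_j/4$, and the other walls of this coordinate are inactive. The active wall has derivative at least $\mu_j/(4\rho)$ in the direction leaving the box. By (a), this dominates (11).

On the opposite face, the outer walls are inactive. If there is an inner wall, it dominates in the same way. Otherwise $u^j_lZ^j_l>\sqrt\rho$, and (11) shows that increasing $u^j_lw^{(j)}_l$ decreases the objective.

*Step 4: faces of the bias variables.* Let $\nu=1$. On the two faces for $v_j$, the bias examples have derivative $\bar\omega/c_j$ in the direction leaving the box. The one-sided derivatives of the walls, table $j+1$ and the regularizer have total absolute value

$$\lesssim\frac1{c_j}\Big(\frac{n\lambda r_j(1+r_j)}{\rho^2}+nQ_{j+1}\omega_{j+1}(1+a_{j+1})+\lambda c_j^2\Big)\lesssim\frac\rho{c_j},$$

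by (5), (6) and $\lambda\le\rho$. The table term is absent for $j=p$.

Let $\nu=2$. The bias examples and the regularizer together have derivative $(2\bar\omega/c_j^2+2\lambda)(v_j-c_j)$. By (6), the remaining terms have total absolute value

$$\lesssim\frac{n\lambda}{\rho^4}\chi r_j+n\lambda\rho r_j\lesssim\frac{\rho^4\chi r_j}{c_j^2}.$$

In both cases the bias examples dominate on the two faces. ∎

**Proof of Theorems 2.1 ii) and 3.1 ii)**

Put $\epsilon=\lambda nr_p^2/32$. Suppose that an algorithm with $M\le\delta nqK$ bits has error at most $\epsilon/6$.

Present the examples of tables $p,\dots,1$ in this order, followed by all the other examples. For a fixed hint, these parts depend only on $Y_p,\dots,Y_1,u^0$, respectively. Scale down any example of norm above $1$, which does not occur on the event of Lemma 4.2.

Round the entries toward zero and the weights to multiples of $1/m$, and realize the weights by repetition. Since $\epsilon\ge e^{-O(p\Lambda)}$, words of $O(p\Lambda)$ bits suffice to change the objective by at most $\epsilon/4$ on the ball $\|w\|\le2/\sqrt\lambda$. This ball contains every point of error at most $1$.

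Consider the event of Lemma 4.2 and the corresponding hint. By Markov's inequality, with probability at least $2/3$ the output is $\epsilon$-optimal for the unrounded objective. Its squared distance from the minimizer is then at most $2\epsilon/\lambda=nr_p^2/16$. Each wrong sign in layer $p$ contributes at least $r_p^2/4$, so at most $n/4$ signs differ from $u^p$.

The number of hints is at most $(e/(5\sqrt\rho))^{10pn\sqrt\rho}\le e^{\delta n}$. With a uniformly random hint, the algorithm therefore comes within distance $n/4$ of $u^p$ with probability at least $e^{-\delta n}/3$. By averaging, the same holds for some fixed hint and fixed random bits. This contradicts Lemma 4.1.

It remains to insert the parameters. For $\nu=1$,

$$n\ge\frac N{8p},\qquad\frac k{8p\rho}\le nK\le\frac k\rho,\qquad q\ge\frac s{16ph},\qquad Q_p\ge\frac18Q_0^{(2/3)^p}.$$

Hence $\delta nqK\ge\Lambda^3sk$, and

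$$\frac\epsilon6=\frac{\rho^{2p+8}\,nQ_p}{192\,\lambda(nK)^2}\ge\rho^{2p+11}E_p\ge\frac{E_p}\Gamma .$$

For $\nu=2$, we have $\delta nqK\ge\delta k/\rho\ge\Lambda^4k$, and

$$\frac\epsilon6\ge\frac{\rho^8}{192}\Big(\frac{\rho^{10}}{2\lambda k}\Big)^p\ge\frac{(\lambda k)^{-p}}\Gamma .$$

This proves both lower bounds. ∎

## References

1. Abernethy, J., Jung, Y.H., Lee, C., McMillan, A., Tewari, A.: Online learning via the differential privacy lens. In: NeurIPS (2019)
2. Agarwal, A., Khanna, S., Patil, P.: A sharp memory-regret trade-off for multi-pass streaming bandits. In: COLT (2022)
3. Agarwal, N., Kakade, S., Kidambi, R., Lee, Y.T., Netrapalli, P., Sidford, A.: Leverage score sampling for faster accelerated regression and ERM. In: ALT (2020). arXiv:1711.08426
4. Andoni, A., Burns, C., Li, Y., Mahabadi, S., Woodruff, D.P.: Streaming complexity of SVMs. In: APPROX/RANDOM (2020)
5. Assadi, S., Karpov, N., Zhang, Q.: Distributed and streaming linear programming in low dimensions. In: PODS (2019)
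6. Boucheron, S., Lugosi, G., Massart, P.: Concentration Inequalities: A Nonasymptotic Theory of Independence. Oxford University Press (2013)
7. Bubeck, S., Klartag, B., Lee, Y.T., Li, Y., Sellke, M.: Chasing nested convex bodies nearly optimally. In: SODA (2020)
8. Chaudhuri, K., Monteleoni, C., Sarwate, A.D.: Differentially private empirical risk minimization. Journal of Machine Learning Research 12, 1069–1109 (2011)
9. Johnson, R., Zhang, T.: Accelerating stochastic gradient descent using predictive variance reduction. In: NIPS (2013)
10. Karmarkar, I., O'Carroll, L., Sidford, A.: Solving matrix games with near-optimal matvec complexity. arXiv:2601.02347 (2026)
11. Kifer, D., Smith, A., Thakurta, A.: Private convex empirical risk minimization and high-dimensional regression. In: COLT (2012)
12. Lee, J.D., Lin, Q., Ma, T., Yang, T.: Distributed stochastic variance reduced gradient methods by sampling extra data with replacement. Journal of Machine Learning Research 18 (2017)
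13. Li, Y., Wang, R., Woodruff, D.P.: Tight bounds for the subspace sketch problem with applications. In: SODA (2020)
14. Menart, M., Nikolov, A., Shamir, O.: Stronger memory-query tradeoffs for convex optimization: The limitations of subquadratic memory. arXiv:2607.24827 (2026)
15. Nisan, N., Wigderson, A.: Rounds in communication complexity revisited. SIAM Journal on Computing 22(1), 211–219 (1993)
16. Shalev-Shwartz, S., Zhang, T.: Accelerated proximal stochastic dual coordinate ascent for regularized loss minimization. Mathematical Programming 155, 105–145 (2016)
17. Tao, Q., Kong, K., Chu, D., Wu, G.: Stochastic coordinate descent methods for regularized smooth and nonsmooth losses. In: ECML PKDD 2012, Part I, LNCS 7523, pp. 537–552 (2012)
18. Woodworth, B., Srebro, N.: Tight complexity bounds for optimizing composite objectives. In: NIPS (2016)
19. Xiao, L.: Dual averaging methods for regularized stochastic learning and online optimization. Journal of Machine Learning Research 11, 2543–2596 (2010)
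20. Yu, H.F., Hsieh, C.J., Chang, K.W., Lin, C.J.: Large linear classification when data cannot fit in memory. In: KDD (2010)
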